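# Solving the Lagrangian Dual of a Single-Machine Scheduling Problem by Ascent along Paths and Cycles

Claude

*Autonomous unpublished manuscript*

We consider the Lagrangian dual of minimizing total weighted completion time on one machine subject to precedence constraints. Van de Velde (1990) states that an ascent method that adjusts one multiplier at a time solves this dual in finitely many steps. We show that this is false: the method may run forever, and it may stop at a nonoptimal point. We then give a short, elementary proof that the conclusion holds for every acyclic precedence graph if multipliers are adjusted along paths and cycles. The modified method runs in polynomial time and produces the intended decomposition of the jobs into blocks.

*Mathematics Subject Classification:* 90B35.
*Keywords & Phrases:* single-machine scheduling, Lagrangian dual, ascent method, dual decomposition, network flows.

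## 1. Introduction

The problem $1|prec|\sum w_jC_j$ is NP-hard (Lawler, 1978; Lenstra and Rinnooy Kan, 1978), but without precedence constraints it is solved by sorting (Smith, 1956). It is therefore natural to move these constraints into the objective function and to look for the multipliers that give the best lower bound. The work closest to ours falls into two groups.

The first group treats the multipliers directly. Van de Velde (1990), hereafter *the report*, proves by the ellipsoid method that the dual is solvable in polynomial time (its Proposition 2). Its main result is that a single-multiplier ascent method solves the dual in finitely many steps (its Proposition 3). From this it derives a decomposition of the jobs into blocks (its Proposition 4). The abstract of the journal version (Van de Velde, 1995) speaks only of good bounds, and our corrections concern the report alone.

The second group studies linear programming relaxations in the completion times. Goemans and Williamson (2000) construct optimal dual solutions for series-parallel constraints. Margot, Queyranne and Wang (2003) treat general constraints by means of tight inequalities, the decomposition of Sidney (1975), and parametric network flows. The use of flows to compute this kind of bound is theirs. We have not checked the full texts of the 1995 and 2003 papers, and we claim no priority for the existence of a combinatorial algorithm.

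The main result of the report cannot be proved as it stands, because it is false. We prove its conclusion, with no restriction on the precedence graph, for a method that may adjust a path or a cycle of multipliers in one step. One inequality replaces the report's calculation of completion times, and a sum of squares yields the optimality criterion. Apart from Smith's rule, which we reprove, the argument uses only that a bounded feasible linear program has an optimum and that a circulation decomposes into cycles. It needs no description of the scheduling polyhedron, no linear programming duality, and no decomposition theorem for schedules.

Several ingredients are borrowed. The inequality is the usual subgradient inequality (see Fisher, 1981). The sum of squares is the dual objective of isotonic regression, for which the report's update is the method of Hildreth (1957); see also Dykstra (1983). Splitting a set at its average by a maximum flow is due to Maxwell and Muckstadt (1985); see also Spouge, Wan and Wilbur (2003). Cycle cancelling is due to Klein (1967). Our contribution is the observation that the steps that reduce the sum of squares never lower the Lagrangian bound, and the short proof that follows from it.

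Section 2 contains the algorithm and its proof. Section 3 gives the counterexamples and shows what the original method does achieve. Section 4 deals with the blocks, and Section 5 concludes.

## 2. Single-machine scheduling

Each job $J_j$ $(j=1,\dots,n)$ has a positive integral processing time $p_j$ and a nonnegative integral weight $w_j$. The precedence constraints form an acyclic directed graph $G$ with arc set $A$. An arc $(j,k)$ requires that the completion times satisfy $C_k\ge C_j+p_k$. A *sequence* is any order of the jobs, whether or not it respects $G$, processed from time zero without idle time. For a set $S$ of jobs we write $p(S)=\sum_{j\in S}p_j$, and similarly for other vectors.

Given multipliers $\lambda\in\mathbb R^A$ with $\lambda\ge0$, put
$$\mu_j=w_j+\sum_{k:(j,k)\in A}\lambda_{jk}-\sum_{i:(i,j)\in A}\lambda_{ij},\qquad r_j=\mu_j/p_j .$$
We call $r_j$ the *relative weight* of $J_j$. Let $L(\lambda)$ be the minimum over all sequences of
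$$\sum_j w_jC_j+\sum_{(j,k)\in A}\lambda_{jk}(C_j+p_k-C_k)\;=\;\sum_j\mu_jC_j+\sum_{(j,k)\in A}\lambda_{jk}p_k. \tag{1}$$
The dual problem is
$$\text{maximize } L(\lambda)\quad\text{subject to }\lambda\ge0. \tag{D}$$
This is a feasible linear program with one constraint per sequence. It is bounded by the cost of any sequence that respects $G$, so it has an optimal solution.

Allowing idle time would only change $L(\lambda)$ to $-\infty$ where some $\mu_j$ is negative. Our algorithm keeps $\mu\ge0$, so it solves that version of (D) as well.

**Proposition 1** (Smith, 1956). *Every sequence in order of non-increasing $r_j$ attains $L(\lambda)$.*

**Proof.** We have $\sum_j\mu_jC_j=\sum_j\mu_jp_j+\sum p_jp_kr_k$, where the last sum is over the pairs with $J_j$ before $J_k$. Such a sequence minimizes the contribution of every pair. □

The *residual graph* $G_\lambda$ contains, for each $(j,k)\in A$:

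- a *forward arc* $j\to k$ with gain $p_k$ and unlimited capacity;
- if $\lambda_{jk}>0$, a *backward arc* $k\to j$ with gain $-p_k$ and capacity $\lambda_{jk}$.

To *push* an amount $\Delta>0$, within capacity, along one of these arcs is to increase $\lambda_{jk}$ by $\Delta$ if the arc is forward, and to decrease it by $\Delta$ if the arc is backward. In both cases $\mu$ rises by $\Delta$ at the tail and falls by $\Delta$ at the head.

All paths and cycles below are directed and simple. A push along a path changes $\mu$ only at its two ends. A push around a cycle leaves $\mu$ unchanged, so by (1) it changes $L$ by $\Delta$ times the total gain of the cycle.

**Proposition 2.** *Let $\lambda'$ arise from $\lambda$ by a push along a path in $G_\lambda$. If the new relative weights are non-decreasing along the path, then $L(\lambda')\ge L(\lambda)$. The inequality is strict if the path has a forward arc.*

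**Proof.** By Proposition 1, some sequence that attains $L(\lambda')$ processes the jobs of the path in reverse order. Let $C$ be its vector of completion times. This sequence is also a candidate in the minimum that defines $L(\lambda)$, so
$$L(\lambda')-L(\lambda)\;\ge\;\sum_{(j,k)\in A}(\lambda'_{jk}-\lambda_{jk})(C_j+p_k-C_k).$$
If the path uses $(j,k)$ forward, then $J_k$ is processed before $J_j$, and both factors are positive. If it uses $(j,k)$ backward, then $J_j$ is processed before $J_k$, and both factors are nonpositive. All other terms vanish. □

**Definition.** A vector $\lambda\ge0$ is *balanced* if $r_j\ge r_k$ for every arc $j\to k$ of $G_\lambda$. Equivalently, with $s_{jk}=r_j-r_k$,
$$s_{jk}\ge0\quad\text{and}\quad\lambda_{jk}s_{jk}=0\qquad\text{for each }(j,k)\in A. \tag{2}$$

**Proposition 3.**
*(i) Some optimal solution of (D) is balanced.*
*(ii) All balanced vectors have the same $\mu$.*
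*(iii) If $\lambda$ is balanced and $G_\lambda$ has no cycle of positive gain, then $\lambda$ solves (D).*

**Proof.** (i) Let $Q(\lambda)=\sum_j\mu_j^2/p_j$. For $(j,k)\in A$, let $I$ consist of $J_j$ and all its predecessors. No arc enters $I$ and $(j,k)$ leaves it, so
$$\lambda_{jk}\le\mu(I)-w(I). \tag{3}$$
Hence $\lambda$ is bounded wherever $Q$ is bounded, and we can choose an optimal $\lambda$ that minimizes $Q$ among the optimal solutions.

Suppose that $G_\lambda$ has an arc $j\to k$ with $r_j<r_k$. Push along it an amount $\Delta>0$ with $\Delta(1/p_j+1/p_k)\le r_k-r_j$. Afterwards we still have $r_j\le r_k$, so the new vector is optimal by Proposition 2. But $Q$ changes by
$$-2\Delta(r_k-r_j)+\Delta^2(1/p_j+1/p_k)\;\le\;-\Delta^2(1/p_j+1/p_k)\;<\;0, \tag{4}$$
a contradiction.

(ii) If $\lambda$ and $\lambda'$ are balanced, then (2) gives
$$\sum_j\frac{(\mu_j-\mu'_j)^2}{p_j}=\sum_{(j,k)\in A}(\lambda_{jk}-\lambda'_{jk})(s_{jk}-s'_{jk})=-\sum_{(j,k)\in A}(\lambda_{jk}s'_{jk}+\lambda'_{jk}s_{jk})\le0 .$$

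(iii) Let $\lambda^*$ be balanced and optimal. By (ii), $\lambda^*-\lambda$ is a circulation, and thus a nonnegative combination of cycles of $G_\lambda$. None of these has positive gain, so $L(\lambda^*)-L(\lambda)=\sum(\lambda^*_{jk}-\lambda_{jk})p_k\le0$. □

The algorithm first balances $\lambda$ and then removes the cycles of positive gain.

**Path and Cycle Ascent Algorithm**

*Step 0.* Set $\lambda=0$. Start an ordered list of sets whose only member is the set of all jobs.

*Step 1.* If $r$ is constant on each set in the list, go to Step 4. Otherwise, choose a set $S$ on which it is not, and put $c=\mu(S)/p(S)$. Call a job $J_j\in S$ *low* while $r_j<c$, and *high* while $r_j>c$.

*Step 2.* As long as $G_\lambda$ has a path within $S$ from a low job to a high job, take such a path with the fewest arcs, say from $J_j$ to $J_k$. Push along it the largest amount that respects the capacities and keeps $r_j\le c\le r_k$.

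*Step 3.* Let $R$ be the set of jobs that can be reached in $G_\lambda$ within $S$ from a low job, the low jobs included. If $R\ne\emptyset$, replace $S$ in the list by $S\setminus R$ followed by $R$. Go to Step 1.

*Step 4.* As long as $G_\lambda$ has a cycle of positive gain, take one with the largest mean gain per arc, and push around it as much as the capacities allow. Then stop.

**Proposition 4** (main result). *For every instance, the algorithm stops after finitely many pushes at a balanced optimal solution of (D). No push decreases $L$, and every push that uses a forward arc increases it.*

**Proof.** *Ascent.* The interior jobs of a path chosen in Step 2 are neither low nor high, since otherwise there would be a shorter path. After the push, the relative weights along the path are $r_j\le c=\dots=c\le r_k$, so Proposition 2 applies. Each push in Step 4 increases $L$; its amount is finite because $G$ is acyclic, so that every cycle has a backward arc.

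*Finiteness.* Let $q$ be the product of the numbers $p(S)$ over the executions of Step 1 so far. By induction, all multipliers and all pushed amounts are multiples of $1/q$. Each push in Step 2 lowers $\sum_{j\in S}|\mu_j-cp_j|$ by at least $2/q$, so Step 2 ends.

At that point $R$ contains no high job, and $c$ is still the $p$-weighted average of $r$ on $S$. If $R$ is empty, then $r=c$ on $S$, and $S$ is never chosen again. Otherwise there is a low job, hence also a high job, and $S$ is split into two nonempty parts. Step 4 is therefore reached after fewer than $2n$ rounds. There each push raises $L$ by at least $1/q$, and $L$ is bounded above.

*Optimality.* Steps 0–3 maintain the following property. If $S$ comes before $T$ in the list, then no relative weight in $S$ is smaller than one in $T$, and $G_\lambda$ has no arc from $T$ to $S$.

Step 2 preserves this property, because it changes only arcs within $S$ and moves relative weights towards their average $c$. Step 3 preserves it, because $r\ge c$ on $S\setminus R$, $r\le c$ on $R$, and no residual arc leads from $R$ to $S\setminus R$. On entering Step 4, $r$ is constant on each set, so $\lambda$ is balanced.

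For balanced $\lambda$, the relative weights are constant along any cycle of $G_\lambda$. A push around the cycle leaves them unchanged and can create only the reverses of its own arcs, so $\lambda$ stays balanced. Proposition 3(iii) now shows that the final vector is optimal. □

The relative weights never leave the range of the initial ratios $w_j/p_j$, so $\mu\ge0$ throughout, as promised. If strict ascent is wanted, merge the pushes that leave $L$ unchanged with the next push that raises it, and omit any that come at the end. Since $L$ is concave, each merged move follows a direction of strict ascent.

For the running time only, we use two standard facts about a network with $\nu$ vertices and $a$ arcs. Both hold for arbitrary capacities.

- Augmenting along paths with the fewest arcs yields a maximum flow after $O(\nu a)$ augmentations (Edmonds and Karp, 1972).
- Cancelling cycles of minimum mean cost yields a minimum-cost circulation after $O(\nu a^2\log\nu)$ cancellations (Goldberg and Tarjan, 1989). Each such cycle is found in $O(\nu a)$ time (Karp, 1978).

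**Proposition 5.** *The algorithm solves (D) with a number of arithmetic operations polynomial in $n$, on numbers of polynomial size.*

**Proof.** At the start of Step 2, add to the residual graph on $S$ a source and a sink. Join the source to each low job $J_j$ with capacity $cp_j-\mu_j$, and join each high job $J_k$ to the sink with capacity $\mu_k-cp_k$. Step 2 is the Edmonds–Karp method on this network, and it is executed fewer than $2n$ times.

Step 4 is the Goldberg–Tarjan method with costs equal to minus the gains. By (3) and $\mu\ge0$, no multiplier exceeds $\sum_jw_j$, so the unlimited capacities may be replaced by finite ones that are never reached. Finally, all multipliers have the common denominator $q\le(\sum_jp_j)^{2n}$. □

This proves the report's polynomiality result without the ellipsoid method.

As an example, take the chain $J_1\to J_2\to J_3$ with $p=(1,1,1)$ and $w=(1,1,2)$. Then $c=4/3$. Step 2 pushes $1/3$ along $2\to3$ and then $1/3$ along $1\to2\to3$. All relative weights now equal $4/3$, and the algorithm stops with $\lambda_{12}=1/3$, $\lambda_{23}=2/3$ and $L(\lambda)=9$. This is the cost of the only feasible sequence.

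## 3. Adjusting one multiplier at a time

The method of the report starts at $\lambda=0$ and sweeps repeatedly through $A$. If $r_j<r_k$, it raises $\lambda_{jk}$ until the two relative weights agree. If $r_j>r_k$, it lowers $\lambda_{jk}$ until they agree or $\lambda_{jk}=0$. Its update is thus
$$\lambda_{jk}\leftarrow\max\Bigl\{0,\ \lambda_{jk}+(r_k-r_j)\frac{p_jp_k}{p_j+p_k}\Bigr\}. \tag{5}$$
It stops after a sweep that changes nothing, which happens precisely when $\lambda$ is balanced.

**Proposition 6.** *The method (5) may run forever without reaching an optimal solution of (D). It may also stop at a nonoptimal solution.*

**Proof.** Consider the chain at the end of Section 2. Initially $r=(1,1,2)$. As long as $r_1\le r_2\le r_3$, an update replaces two neighbouring relative weights by their mean, which preserves these inequalities. The $r_j$ remain dyadic rationals with sum $4$, so they are never all equal. Hence some arc $(j,k)$ always has $r_j<r_k$, and by Proposition 2 its update strictly increases $L$. Whatever the order of the arcs, the method does not stop and no iterate is optimal.

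Next, take $p=(1,1,2,2)$, $w=(1,3,10,10)$, and the arcs $(1,2),(1,3),(2,4),(3,4)$, scanned in this order. The first three updates give
$$r:\quad(1,3,5,5)\to(2,2,5,5)\to(4,2,4,5)\to(4,4,4,4).$$
The method stops at $(\lambda_{12},\lambda_{13},\lambda_{24},\lambda_{34})=(1,2,2,0)$, with $\mu=(4,4,8,8)$. By (1), $L(\lambda)=92+9=101$. The vector $(0,3,1,1)$ has the same $\mu$ and the value $92+10=102$. □

The two examples point to two gaps in the report's argument. Piecewise linearity of $L$ does not force finite termination. Nor does the absence of an improving coordinate imply optimality: the second example misses the residual cycle $1\to3\to4\to2\to1$, which has gain $1$.

The following part of the original claim survives.

**Proposition 7.** *Under the method (5), $L$ never decreases, and $\mu$ converges to the common value given by Proposition 3(ii). If the undirected graph underlying $G$ is a forest, then $\lambda$ converges to an optimal solution of (D).*

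**Proof.** Every nonzero update is a push of the kind used in the proof of Proposition 3(i). Hence $L$ does not decrease. By (4), $Q$ does not increase and the step sizes tend to zero. By (3), the iterates are bounded.

Each arc is updated in every sweep and (5) is continuous, so every limit point is fixed by all the updates. Thus every limit point is balanced, and $\mu$ converges by Proposition 3(ii). A forest carries no nonzero circulation, so in that case there is only one balanced vector. It is optimal by Proposition 3(i). □

## 4. Dual and primal decomposition

For a given $\lambda$, the *blocks* $\mathcal B_1,\dots,\mathcal B_B$ are the maximal sets of jobs with equal relative weight, numbered so that these weights satisfy $c_1>\dots>c_B$. Conditions (2) and Proposition 3(ii) give the following at once.

**Corollary 1.** *Let $\lambda$ be balanced, for instance the optimal solution found by our algorithm. If $(j,k)\in A$ and $J_k\in\mathcal B_b$, then $J_j\in\mathcal B_1\cup\dots\cup\mathcal B_b$, and $\lambda_{jk}=0$ unless $J_j\in\mathcal B_b$. All balanced vectors give the same blocks.*

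This is Proposition 4 of the report, for suitably chosen optimal multipliers. The choice matters. For two jobs with $p=(1,1)$, $w=(2,2)$ and the arc $(1,2)$, the value $\lambda_{12}=1$ is optimal, yet it puts the jobs in different blocks.

The blocks of a balanced vector are those of Sidney's decomposition. Call a set of jobs *initial* if no arc enters it. Every initial set $I$ satisfies $w(I)\le\mu(I)\le c_1p(I)$, and by Corollary 1 the set $\mathcal B_1$ is initial and gives equality throughout. Deleting $\mathcal B_1$ leaves a balanced vector for the remaining jobs, with the same relative weights.

Sidney (1975) proved that if a nonempty initial set maximizes $w(I)/p(I)$, then some optimal schedule processes its jobs first. By induction, some optimal schedule for $1|prec|\sum w_jC_j$ processes the blocks in the order $\mathcal B_1,\dots,\mathcal B_B$.

## 5. Conclusions

Adjusting one multiplier at a time finds the right relative weights in the limit, but need not solve the dual. Pushes along paths reach those weights in finitely many steps, and pushes around cycles then make the bound optimal. The proof rests on the fact that a push that reduces the gap between two relative weights, without reversing their order, cannot lower the bound. It would be of interest to know whether relaxations of deadlines or of tardiness constraints admit an equally short treatment.

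## References

R.L. Dykstra (1983). An algorithm for restricted least squares regression. *Journal of the American Statistical Association 78*, 837–842.

J. Edmonds and R.M. Karp (1972). Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM 19*, 248–264.

M.L. Fisher (1981). The Lagrangian relaxation method for solving integer programming problems. *Management Science 27*, 1–18.

M.X. Goemans and D.P. Williamson (2000). Two-dimensional Gantt charts and a scheduling algorithm of Lawler. *SIAM Journal on Discrete Mathematics 13*, 281–294.

A.V. Goldberg and R.E. Tarjan (1989). Finding minimum-cost circulations by canceling negative cycles. *Journal of the ACM 36*, 873–886.

C. Hildreth (1957). A quadratic programming procedure. *Naval Research Logistics Quarterly 4*, 79–85.

R.M. Karp (1978). A characterization of the minimum cycle mean in a digraph. *Discrete Mathematics 23*, 309–311.

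M. Klein (1967). A primal method for minimal cost flows with applications to the assignment and transportation problems. *Management Science 14*, 205–220.

E.L. Lawler (1978). Sequencing jobs to minimize total weighted completion time subject to precedence constraints. *Annals of Discrete Mathematics 2*, 75–90.

J.K. Lenstra and A.H.G. Rinnooy Kan (1978). Complexity of scheduling under precedence constraints. *Operations Research 26*, 22–35.

F. Margot, M. Queyranne and Y. Wang (2003). Decompositions, network flows, and a precedence constrained single-machine scheduling problem. *Operations Research 51*, 981–992.

W.L. Maxwell and J.A. Muckstadt (1985). Establishing consistent and realistic reorder intervals in production-distribution systems. *Operations Research 33*, 1316–1341.

J.B. Sidney (1975). Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. *Operations Research 23*, 283–298.

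W.E. Smith (1956). Various optimizers for single-stage production. *Naval Research Logistics Quarterly 3*, 59–66.

J. Spouge, H. Wan and W.J. Wilbur (2003). Least squares isotonic regression in two dimensions. *Journal of Optimization Theory and Applications 117*, 585–605.

S.L. van de Velde (1990). *Dual decomposition of single-machine scheduling problems*, Report BS-R9009, Centre for Mathematics and Computer Science, Amsterdam.

S.L. van de Velde (1995). Dual decomposition of a single-machine scheduling problem. *Mathematical Programming 69*, 413–428.
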